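# Stable Points of the Linear Example Sieve: High-Precision Training Is Polynomial with Two Classes and PPAD-Complete with Three

Claude

*Autonomous unpublished manuscript*

## Abstract

The Example Sieve Approach (ESA) of Li et al. learns from Multi-Positive and Unlabeled (MPU) data by discarding examples whose loss is below a threshold and averaging the remaining losses within each class. Its risk can be made convex once the sieve is fixed, but the sieve depends on the model. We determine the worst-case cost of this dependence for linear models with bounded weights and the square loss.

A model is *stable* if it is optimal on the examples that its own sieve retains, where ties may be retained fractionally. With $C=2$ classes, an $\varepsilon$-stable model can be found in time polynomial in the input length and $\log(1/\varepsilon)$. For every fixed $C\ge3$, the same problem is PPAD-complete. For $n$ examples with loss scale $M$, it can be solved with $(Mn/\varepsilon)^{O(C)}$ convex programs, and it stays PPAD-complete for polynomially bounded $M/\varepsilon$ when $C$ is part of the input. The hardness comes from dividing by the number of retained examples: with fixed denominators, the problem is polynomial for every $C$. Minimizing the ESA risk itself to within $10^{-3}$ is NP-hard already for two classes.

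## 1 Introduction

In Positive and Unlabeled (PU) learning, a binary classifier is trained without labeled negative examples. The usual tool is a rewritten risk, which is convex for suitable losses [2]. MPU learning extends the setting to several positive classes [4, 5]. Rewritten empirical risks can become negative and overfit, and several corrections have been proposed [3, 5].

Li et al. [1] correct the risk by selecting examples. Their method, ESA, removes every example whose loss is below a threshold and averages the losses that remain. They give a convex formulation for a fixed sieve, and they state an estimation error bound for the global minimizer of the sieved empirical risk. They make no claim about running time. The natural improvement would be to turn the convex formulation into an efficient training guarantee, at least for linear models.

The obstacle is that each update of the model changes the sieve, and hence the denominator of each class average. Training therefore has two possible goals. One is the global minimizer. The other is a stable model, which is what gradient training returns when it converges.

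In this paper, we classify both goals for linear models with box-bounded weights and the square loss. The dimension is part of the input, and $M$ is the loss bound defined in Section 2.1.

| Goal | Classes | Accuracy | Complexity |
|---|---|---|---|
| Stable model | $C=2$ | $\varepsilon$ in binary | polynomial time |
| Stable model | any fixed $C\ge3$ | $\varepsilon$ in binary | PPAD-complete |
| Stable model | any fixed $C$ | $M/\varepsilon$ polynomial | polynomial time |
| Stable model | $C$ in the input | $M/\varepsilon$ polynomial | PPAD-complete |
| Global minimizer | $C=2$ | $\varepsilon=10^{-3}$ | NP-hard |

The algorithms work for all thresholds. The lower bounds hold with the unlabeled sieve switched off. PPAD-hardness holds for every fixed rational threshold in $(-2,0]$ on the positive examples, and NP-hardness uses threshold $0$.

The first two rows are the main result. High-precision training becomes hard exactly at the step from one positive class to two. We prove this by showing that the retained counts of the $C-1$ positive classes can encode a fixed point of any ReLU circuit from $\mathbb R^{C-1}$ to $[0,1]^{C-1}$.

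## 2 Preliminaries

### 2.1 Learning from Multi-Positive and Unlabeled Data with a Sieve

Let $p=C-1$. Classes $1,\dots,p$ are positive and class $C$ is negative. An *instance* consists of:

- nonempty multisets $D_1,\dots,D_p,D_u$ in $\mathbb Q^d$, with $n$ examples in total;
- rational priors $\pi_i>0$ with $\sum_{i\le p}\pi_i<1$;
- rational thresholds $\sigma_m,\sigma_u$ and a rational bound $B>0$.

The index $g$ ranges over the groups $1,\dots,p,u$, and $\pi_u=1$. The scores are $f_y(x)=\langle w_y,x\rangle$, with $w\in W=[-B,B]^{Cd}$.

For the one-versus-rest square loss $\phi(z)=(1-z)^2/4$, the Certain Losses of [1] are

$$
\ell_k(w)=\begin{cases}\langle w_C-w_i,x_k\rangle,&k\in D_i,\\[2pt]
\frac14(1-\langle w_C,x_k\rangle)^2+\frac14\sum_{i\le p}(1+\langle w_i,x_k\rangle)^2,&k\in D_u.\end{cases}
$$

Put $h_k=\ell_k-\sigma_m$ for positive examples and $h_k=\ell_k-\sigma_u$ for unlabeled examples. The sieve retains $k$ when $h_k(w)\ge0$. If it retains $n_g^s(w)$ examples of $D_g$, the empirical ESA risk is

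$$
\hat R(w)=\sum_g\frac{\pi_g}{n_g^s(w)}\sum_{k\in D_g:\ h_k(w)\ge0}\ell_k(w).\tag{1}
$$

A group with no retained example contributes zero. On $W$, every $|h_k|$ is at most

$$M=|\sigma_m|+|\sigma_u|+C\big(1+B\max_k\|x_k\|_1\big)^2 .$$

An instance is *mixture-consistent* if the empirical distribution of $D_u$ is exactly a mixture of those of $D_1,\dots,D_p$, with weights $\pi_i$, and of some negative distribution. Such an instance is itself an MPU population.

### 2.2 Feedback and Fixed Points

Perdomo et al. [6] study learning when the data distribution depends on the model, and they distinguish stable points from optimal points. Our two goals are these notions for the sieve.

Anagnostides et al. [7] prove that finding performatively stable points is PPAD-complete, even at constant accuracy. This is the closest hardness result known to us. Their reduction chooses the map from models to distributions. Here that map is the threshold rule and only the dataset can be chosen, so their result does not apply directly. Farina and Perdomo [8] obtain stability for mixtures of models. Our lower bounds concern a single model.

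Our classification parallels one for bimatrix games. Rank-one games are solved by bisection [10], fixed-rank games have an approximation scheme [11], and rank-three games are PPAD-hard [9]. Our algorithms adapt the bisection and grid ideas.

From Mehta [9] we take the plan of evaluating a circuit inside a convex program and closing the loop through a few parameters. Geometrically decreasing gate weights in a quadratic objective appear in Fearnley et al. [12]. The new steps are to close the loop through the class averages in (1), and to realize the resulting system as MPU data.

### 2.3 Results Used

PPAD is the class of search problems for which computing a Nash equilibrium is complete. We use the following results.

**(R1)** [9, Theorem 14]. Fix $p\ge2$. It is PPAD-hard to find an exact fixed point of a map $[0,1]^p\to[0,1]^p$ given by a circuit with rational constants and gates for maximum, addition and multiplication by a rational constant.

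**(R2)** [13, Theorem 2.1]. The following problem, Pure-Circuit, is PPAD-complete. Each node is the output of exactly one gate, and the nodes must receive values in $\{0,1,\bot\}$ subject to two rules.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$, and both equal the input when the input is in $\{0,1\}$.

**(R3)** [14]. For formulas with exactly three literals per clause, it is NP-hard to distinguish satisfiable formulas from those in which at most $90\%$ of the clauses can be satisfied.

**(R4)** [15]. Consider self-maps of a rational box that are computable in polynomial time and have a Lipschitz constant of polynomial bit length. Finding a point that is moved by at most $\varepsilon$, given in binary, is in PPAD.

**(R5)** [16, 17]. Rational convex quadratic programs can be solved exactly in polynomial time. A convex function with polynomial-time values and subgradients can be minimized over a full-dimensional rational polytope, to error $\varepsilon$, in time polynomial in the input length and $\log(1/\varepsilon)$.

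## 3 Stable Example Sieve

In this section, we define stability, relate it to training, and give the algorithms.

### 3.1 Sieving Mechanisms

A *mask* is a vector $\theta\in\Theta=[0,1]^n$. Its retained counts and class weights are

$$q_g(\theta)=\sum_{k\in D_g}\theta_k,\qquad a_g(\theta)=\frac{\pi_g}{\max\{1,q_g(\theta)\}}.$$

For any weights $a\ge0$, define

$$
L_a(w,\theta)=\sum_ga_g\sum_{k\in D_g}\theta_kh_k(w),\qquad
\mathrm{gap}_a(w,\theta)=\max_{\theta'\in\Theta}L_a(w,\theta')-\min_{w'\in W}L_a(w',\theta).
$$

For a binary mask, $L_{a(\theta)}(\cdot,\theta)$ is the convex ESA objective on the retained examples, up to an additive constant.

Write $\mathrm{Gap}(w,\theta)=\mathrm{gap}_{a(\theta)}(w,\theta)$. With $a=a(\theta)$,

$$
\mathrm{Gap}(w,\theta)=\underbrace{\sum_ga_g\sum_{k\in D_g}\big[h_k(w)_+-\theta_kh_k(w)\big]}_{\text{sieve error}}+\underbrace{L_a(w,\theta)-\min_{w'\in W}L_a(w',\theta)}_{\text{training error}}.\tag{2}
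$$

A pair is **$\varepsilon$-stable** if its Gap is at most $\varepsilon$. A model is $\varepsilon$-stable if it belongs to such a pair. The problem **Stable-Sieve** asks for an $\varepsilon$-stable pair, given an instance and a rational $\varepsilon\in(0,1)$ in binary.

The sieve error is zero exactly when $\theta_k=1$ above the threshold and $\theta_k=0$ below it. Only ties may then be fractional.

**Proposition 1.** Let $\theta(w)$ be the binary mask of the sieve at $w$.

1. Every instance has a $0$-stable pair.
2. If $w$ minimizes the ESA objective on the examples selected by $\theta(w)$, then $w$ is $0$-stable.
3. Consider projected gradient training
$$w^{t+1}=\Pi_W\big(w^t-\omega_t\nabla_wL_{a(\theta^t)}(w^t,\theta^t)\big),\qquad\theta^t=\theta(w^t),$$
with $\omega_t>0$ and $\sum_t\omega_t=\infty$. If the iterates converge, their limit is $0$-stable.

Proposition 1 shows that stability covers both the fixed points of retraining and the limits of gradient training. All proofs are in the Appendix.

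### 3.2 Implementation

We first freeze the denominators.

**Lemma 2.** For fixed rational $a\ge0$, the function $\mathrm{gap}_a$ is convex and has minimum zero on $W\times\Theta$. For any full-dimensional rational polytope $\Theta'\subseteq\Theta$, it can be minimized over $W\times\Theta'$ to error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.

Thus, if (1) divided by $|D_g|$ instead of $n_g^s(w)$, stable models could be found in polynomial time for every $C$. For ESA itself, the weights must also agree with the mask. Only their $C-1$ ratios matter, which leads to the following algorithms.

**Theorem 3.** In the setting of Section 2.1, with arbitrary thresholds:

1. For $C=2$, Stable-Sieve is solvable in time polynomial in the input length and $\log(1/\varepsilon)$.
2. For every $C$, it is solvable in time $(Mn/\varepsilon)^{O(C)}$ times a polynomial in the input length.
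3. It belongs to PPAD, even when $C$ is part of the input.

## 4 Theoretical Analysis

In this section, we first show the limits of Theorem 3. Then we treat the global minimizer.

### 4.1 Hardness of Stable Points

The reduction passes through an algebraic problem. A **sieve system** has $N$ indices, partitioned into blocks $I_1,\dots,I_p$. Block $i$ contains an *anchor* $\alpha_i$ and a *probe* $\beta_i$, and only $I_1$ contains further indices.

Let $G^0$ be the diagonal matrix with entry $0$ at probes and $1$ elsewhere. The data of the system are a rational vector $b$ and a rational symmetric matrix $G$ such that

$$\|b\|_\infty\le2,\qquad b_{\alpha_i}=2,\qquad |G_{kl}-G^0_{kl}|\le\frac1{8N^2}.\tag{3}$$

For $\theta\in[0,1]^N$ and $k\in I_i$, put

$$\mu_k=\frac{\theta_k}{\max\{1,\sum_{l\in I_i}\theta_l\}},\qquad s=b-G\mu.$$

We call $\theta$ an **$\eta$-solution** if $\theta_{\alpha_i}=1$ for every $i$ and

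$$\theta_k<1\ \Rightarrow\ s_k\le\eta,\qquad \theta_k>0\ \Rightarrow\ s_k\ge-\eta.\tag{4}$$

Since an anchor is fully retained, $\mu_{\alpha_i}$ is the reciprocal of the retained count of its block. We use these numbers as the inputs of a circuit. Each probe will be forced to lie at its threshold, and this will equate one input with one output.

A **ReLU circuit** of depth $H\ge1$ has $p$ inputs in layer $0$. A gate $j$ in layer $r\ge1$ computes $(c_j+\sum_lA_{jl}y_l)_+$ from layer $r-1$, with rational coefficients. Layer $H$ consists of the $p$ outputs. A *weight bound* is an integer $\Gamma\ge2$ that bounds every $|c_j|+\sum_l|A_{jl}|$ and every $\sum_j|A_{jl}|$.

**Lemma 4.** Let a ReLU circuit of depth $H$ and weight bound $\Gamma$ compute $F:\mathbb R^p\to[0,1]^p$. Let $N$ be its number of gates plus $2p$. For rational $\tau\in(0,1)$, put

$$\delta=\frac{\tau}{100N^2(2\Gamma)^{2H+1}},\qquad\eta=\delta^{2H+4}.$$

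A sieve system with $N$ indices and the following property can be constructed in polynomial time. If $\mu$ comes from an $\eta$-solution and $\|\hat\mu-\mu\|_\infty\le\eta$, then $\hat\xi=(6\hat\mu_{\alpha_i}-4)_{i\le p}$ satisfies $\|F(\hat\xi)-\hat\xi\|_\infty\le\tau$.

Lemma 4 encodes a fixed-point problem in the retained counts. Next we realize every sieve system by data.

**Lemma 5.** Fix a rational $\sigma_m\in(-2,0]$, and let $\sigma_u=-1$ and $B=3$. Given a sieve system of bit length $S$ and a rational $\eta\in(0,1/4)$, one can construct in polynomial time a mixture-consistent instance and a tolerance $\varepsilon$ such that:

1. $C=p+1$, $\pi_i=1/(2p)$, $M\le\mathrm{poly}(S)$ and $\varepsilon\ge\eta^4/\mathrm{poly}(S)$.
2. From any $\varepsilon$-stable model, one can compute in polynomial time a vector $\hat\mu$ with $\|\hat\mu-\mu\|_\infty\le\eta$, where $\mu$ comes from an $\eta$-solution.

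Combining the two lemmas gives the main lower bound.

**Theorem 6.** Consider linear models with the square loss. Fix a rational $\sigma_m\in(-2,0]$, and restrict to mixture-consistent instances with $\sigma_u=-1$, $B=3$ and $\pi_i=1/(2(C-1))$.

1. For every fixed $C\ge3$, Stable-Sieve with $\varepsilon$ in binary is PPAD-complete.
2. When $C$ is part of the input, it is PPAD-complete even if $M/\varepsilon$ is bounded by a fixed polynomial in the length of the instance.

Both lower bounds hold when the algorithm need only output the model.

Unless PPAD can be solved in polynomial time, Theorem 3(1) therefore does not extend to three classes, and Theorem 3(2) cannot be made polynomial in $C$. Part 1 uses exponentially small $\varepsilon$. By Theorem 3(2), superpolynomial $M/\varepsilon$ is needed for hardness when $C$ is fixed.

The range of $\sigma_m$ is natural. At the unsieved Bayes scores $f_y(x)=2\Pr(y\mid x)-1$, the positive losses lie in $[-2,2]$. So the theorem covers every rational nonpositive threshold that can remove an example at those scores.

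### 4.2 Hardness of the Risk Minimizer

The estimation error bound of [1] concerns the global minimizer of (1). Retaining an example with tiny loss enlarges a denominator and lowers the risk. Minimization therefore contains the classical problem of satisfying as many linear inequalities as possible [18].

**Theorem 7.** Consider linear models with the square loss, and let $C=2$, $\pi_1=1/2$, $\sigma_m=0$, $\sigma_u=-1$ and $B=1$. It is NP-hard to find $w\in W$ with

$$\hat R(w)\le\inf_W\hat R+10^{-3},$$

even on mixture-consistent instances with all $\|x_k\|_1\le1$.

These instances are MPU populations from which samples can be drawn. Unless NP = RP, no polynomial-time learner with outputs in $W$ achieves excess population ESA risk $10^{-3}$ with probability $2/3$ on all of them.

## 5 Conclusion

We have determined how far the convex formulation of ESA yields efficient training for linear models with the square loss. High-precision stable points are computable in polynomial time with one positive class and are PPAD-complete with two. Moderate precision is tractable for a fixed number of classes and PPAD-complete in general. Fixing the denominators removes both obstacles. The global minimizer is NP-hard to approximate already in the binary case.

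These are worst-case results about optimization, and they do not assess the accuracy of ESA on natural data. We leave open whether the exponent $O(C)$ in Theorem 3(2) is optimal, and whether the three-class lower bound survives random perturbation of the data.

# Appendix

Norms without a subscript are Euclidean norms or operator norms.

## A Proof of Proposition 1

**Part 1.** For $z=(w,\theta)$, let $V(z)=(\nabla_wL_a,-\nabla_\theta L_a)$. The derivatives are taken with $a$ fixed and then evaluated at $a=a(\theta)$. The map $T(z)=\Pi_{W\times\Theta}(z-V(z))$ is continuous.

Since $L_a$ is convex in $w$ and linear in $\theta$, we have $\mathrm{Gap}(z)\le\max_{z'}\langle V(z),z-z'\rangle$. The projection inequality gives

$$\langle V(z),T(z)-z'\rangle\le\langle z-T(z),T(z)-z'\rangle .$$

Hence

$$\mathrm{Gap}(z)\le\big(\|V(z)\|+\operatorname{diam}(W\times\Theta)\big)\,\|z-T(z)\|.\tag{5}$$

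By Brouwer's theorem $T$ has a fixed point, and it is $0$-stable.

**Part 2.** Both terms of (2) vanish.

**Part 3.** Let $w$ be the limit. Call a mask *admissible* if it equals $1$ where $h_k(w)>0$ and $0$ where $h_k(w)<0$. The masks $\theta^t$ are admissible for all large $t$. For $k\in D_g$, write $\mu_k(\theta)=\theta_k/\max\{1,q_g(\theta)\}$.

The set $\mathcal S=\{\mu(\theta):\theta\text{ admissible}\}$ is a product over groups, and each factor is a polytope:

- Suppose some $k\in D_g$ has $h_k(w)>0$. The factor consists of the probability vectors that vanish where $h_k(w)<0$ and attain their maximum at every $k$ with $h_k(w)>0$. Such a vector comes from the mask $\mu/\max_k\mu_k$.
- Otherwise, the factor consists of the nonnegative vectors with sum at most $1$ that are supported on $\{k:h_k(w)=0\}$. Such a vector is its own mask.

Therefore a subsequence of the $\omega_t$-weighted averages of $\mu(\theta^t)$ converges to $\mu(\theta)$ for an admissible $\theta$.

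Let $\nabla^t=\sum_g\pi_g\sum_{k\in D_g}\mu_k(\theta^t)\nabla h_k(w^t)$ be the gradient used at step $t$. For every $w'\in W$, the projection inequality gives

$$2\omega_t\langle\nabla^t,w^{t+1}-w'\rangle\le\|w^t-w'\|^2-\|w^{t+1}-w'\|^2.$$

Sum over $t$, divide by the sum of the step sizes, and pass to the limit along the subsequence. We obtain $\langle\nabla_wL_{a(\theta)}(w,\theta),w-w'\rangle\le0$. By convexity the training error is zero, and by admissibility the sieve error is zero. ∎

## B Proof of Lemma 2

The function $\max_{\theta'}L_a(w,\theta')=\sum_ga_g\sum_{k\in D_g}h_k(w)_+$ is convex in $w$, with explicit values and subgradients.

The function $-\min_{w'}L_a(w',\theta)$ is a maximum of linear functions of $\theta$, so it is convex. Its value is given by a convex quadratic program. If $w^*$ solves that program, the vector with entries $-a_gh_k(w^*)$, $k\in D_g$, is a subgradient.

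The algorithmic claim follows from (R5). The minimum on $W\times\Theta$ is zero by the minimax theorem. ∎

## C Proof of Theorem 3

From $|h_k|\le M$ and $\pi_g\le1$ we have

$$|\mathrm{gap}_a-\mathrm{gap}_{a'}|\le2Mn\|a-a'\|_\infty,\qquad|a_g(\theta)-a_g(\theta')|\le|q_g(\theta)-q_g(\theta')|.\tag{6}$$

For fixed $a\le1$, the function $\mathrm{gap}_a$ is $M$-Lipschitz in $\theta$ for the $\ell_1$ norm. Thus

$$|\mathrm{Gap}(w,\theta)-\mathrm{Gap}(w,\theta')|\le3Mn\|\theta-\theta'\|_1.\tag{7}$$

Put $\varepsilon'=1/\lceil5Mn/\varepsilon\rceil$.

**Part 1.** For $z=(w,\theta)$, let $\Lambda(z)=a_1(\theta)/a_u(\theta)\in[0,n]$. This function is $n$-Lipschitz in $\theta$ for the $\ell_1$ norm. Since $a_u\le1$ and the gap is homogeneous in the weights,

$$\mathrm{Gap}(z)\le\mathrm{gap}_{(\Lambda(z),1)}(z).$$

For any rational $\lambda\in[0,n]$, Lemma 2 provides $z_\lambda$ with $\mathrm{gap}_{(\lambda,1)}(z_\lambda)\le\varepsilon'$. We have $\Lambda(z_0)\ge0$ and $\Lambda(z_n)\le n$.

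Bisection therefore finds $\lambda^-<\lambda^+\le\lambda^-+\varepsilon'$ whose computed points $z^-,z^+$ satisfy $\Lambda(z^-)\ge\lambda^-$ and $\Lambda(z^+)\le\lambda^+$. No continuity of $\lambda\mapsto z_\lambda$ is needed.

By (6) and convexity, $\mathrm{gap}_{(\lambda^-,1)}\le3Mn\varepsilon'$ on the whole segment $[z^-,z^+]$. We now find a point $z$ of this segment with $|\Lambda(z)-\lambda^-|\le\varepsilon'$. If $\Lambda(z^+)\ge\lambda^-$, take $z=z^+$. Otherwise $\Lambda$ crosses $\lambda^-$ on the segment, and a second bisection finds $z$.

By (6), $\mathrm{Gap}(z)\le5Mn\varepsilon'\le\varepsilon$. Each bisection takes $O(\log(n/\varepsilon'))$ steps.

**Part 2.** Enumerate all vectors $\bar q$ with $\bar q_g\in\{0,\varepsilon',\dots,|D_g|-\varepsilon'\}$. There are at most $(n/\varepsilon')^C$ of them. For each one, put

$$a_g=\frac{\pi_g}{\max\{1,\bar q_g\}},\qquad\Theta'=\{\theta\in\Theta:\bar q_g\le q_g(\theta)\le\bar q_g+\varepsilon'\text{ for all }g\}.$$

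Minimize $\mathrm{gap}_a$ over $W\times\Theta'$ to error $\varepsilon'$. On this set, $|\mathrm{Gap}-\mathrm{gap}_a|\le2Mn\varepsilon'$ by (6).

By Proposition 1, one of these sets contains a $0$-stable pair. The output for that set has Gap at most $\varepsilon'+4Mn\varepsilon'\le\varepsilon$. Since Gap can be evaluated exactly, we return the best output.

**Part 3.** The map $T$ of Appendix A is computable in polynomial time, because projection onto a box is coordinatewise. Its Lipschitz constant and the factor in (5) have upper bounds of polynomial bit length. The claim follows from (5) and (R4). ∎

## D Proof of Lemma 4

**Construction.** Give each gate an index in $I_1$, and let $o(i)$ be the $i$-th output gate. Put $\kappa=\delta^{H+2}$. The diagonal of $G$ is that of $G^0$. Its off-diagonal entries are zero except for the following and their transposes:

$$
\begin{aligned}
G_{j\alpha_i}&=-6\delta A_{ji}&&(j\text{ in layer }1),\\
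G_{jl}&=-\delta A_{jl}&&(j\text{ in layer }r\ge2,\ l\text{ in layer }r-1),\\
G_{\beta_i\alpha_i}&=-6\kappa\delta^H,\qquad G_{\beta_io(i)}=\kappa .
\end{aligned}
$$

Set $b_{\alpha_i}=2$ and $b_{\beta_i}=-4\kappa\delta^H$. Set $b_j=\delta(c_j-4\sum_iA_{ji})$ in layer $1$, and $b_j=\delta^rc_j$ in layer $r\ge2$. All off-diagonal entries of $G$, and all non-anchor entries of $b$, have absolute value at most $6\Gamma\delta\le1/(8N^2)$. So (3) holds.

Let $\theta$ be an $\eta$-solution. Since the anchors have mask $1$, the entries of $\mu$ sum to $1$ on every block. Put $\xi_i=6\mu_{\alpha_i}-4\in[-4,2]$, and use these numbers as the values $y_i$ of layer $0$. For a gate $j$ in layer $r$, put

$$y_j=\delta^{-r}\mu_j\ge0,\qquad u_j=c_j+\sum_lA_{jl}y_l .$$

Substitution gives

$$s_j=\delta^r(u_j-y_j+e_j),\qquad s_{\beta_i}=\delta^{2H+2}(\xi_i-y_{o(i)}).\tag{8}$$

Here $e_j=\delta^2\sum_{j'}A_{j'j}y_{j'}$ for $r<H$, where $j'$ ranges over layer $r+1$, and $e_{o(i)}=-\delta^2\mu_{\beta_i}$.

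**The gate values are bounded.** For $1\le r\le H$, let $Y_r$ be the maximum of $1$ and the values in layer $r$. Set $Y_0=4$ and $Y_{H+1}=1$. Then $|e_j|\le\delta^2\Gamma Y_{r+1}$ in layer $r$.

If $y_j>0$, then $s_j\ge-\eta$ by (4). Since $\eta\delta^{-r}\le\delta^2$, equation (8) gives

$$Y_r\le\Gamma Y_{r-1}+2\delta^2\Gamma Y_{r+1}\qquad(1\le r\le H).$$

Let $Z=\max_{0\le r\le H+1}Y_r/(2\Gamma)^r$. For $1\le r\le H$, the last inequality yields

$$Y_r/(2\Gamma)^r\le\big(\tfrac12+4\delta^2\Gamma^2\big)Z<Z.$$

The maximum is therefore attained at $r=0$, so $Y_r\le4(2\Gamma)^r$. Every gate thus satisfies

$$\mu_j\le8\Gamma\delta\le\frac1{100N},\qquad\theta_j\le N\mu_j<1.\tag{9}$$

**The gates evaluate the circuit.** By (4) and (9), every gate has $s_j\le\eta$, and $|s_j|\le\eta$ when $y_j>0$. In both cases $y_j=0$ and $y_j>0$, equation (8) gives

$$|y_j-(u_j)_+|\le|e_j|+\delta^2\le4\delta^2(2\Gamma)^{H+1}.$$

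Each layer is $\Gamma$-Lipschitz in the maximum norm, and $\sum_{r<H}\Gamma^r\le\Gamma^H$. Hence

$$|y_{o(i)}-F_i(\xi)|\le4\delta^2(2\Gamma)^{2H+1}\le\delta.\tag{10}$$

**The probes close the loop.** Suppose $\theta_{\beta_i}=0$. Then $\mu_{\alpha_i}\ge0.99$ by (9), so $\xi_i\ge1.94$. By (10), $y_{o(i)}\le1.01$. Thus $s_{\beta_i}\ge0.9\,\delta^{2H+2}>\eta$, which contradicts (4).

Suppose $\theta_{\beta_i}=1$. Then $\mu_{\alpha_i}\le1/2$, so $\xi_i\le-1$. Thus $s_{\beta_i}\le-\delta^{2H+2}<-\eta$, which again contradicts (4).

Therefore $0<\theta_{\beta_i}<1$, and (4) gives $|\xi_i-y_{o(i)}|\le\delta^2$. Together with (10), this gives $\|F(\xi)-\xi\|_\infty\le2\delta$. Finally, $\|\hat\xi-\xi\|_\infty\le6\eta$ and $F$ is $\Gamma^H$-Lipschitz, so

$$\|F(\hat\xi)-\hat\xi\|_\infty\le2\delta+6\eta(1+\Gamma^H)\le3\delta\le\tau.\qquad∎$$

## E Proof of Lemma 5

We use the fact that a rational positive semidefinite matrix can be written in polynomial time as $\sum_jv_jv_j^\top$ with rational vectors $v_j$. Symmetric Gaussian elimination gives such a sum with nonnegative rational coefficients. A coefficient $P/Q$ equals $PQ/Q^2$, and each power of two in the binary expansion of $PQ$ is a square or a sum of two squares.

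Write $\pi=1/(2p)$ and $\sigma=-\sigma_m\in[0,2)$. Put

$$\gamma=c/N^2,\qquad\rho=(\sigma+3\gamma)/4,$$

where the rational constant $c\in(0,1/18]$ depends only on $\sigma$ and is chosen below.

**Positive examples.** Let $J_{kl}=1$ if $k$ and $l$ are in the same block, and $J_{kl}=0$ otherwise. Let $\tilde G$ equal $G$ within blocks and $2G$ across blocks. Define

$$K=\frac1{4\pi}\big(\gamma\tilde G+(\gamma+\sigma)J\big).$$

By (3), $\|\tilde G-G^0\|\le1/(4N)$, and so $\|\tilde G\|\le2$.

Consider a vector $v$ on one block, with probe coordinate $v_\beta$ and remaining part $v'$. Then $v_\beta^2\le2(\mathbf 1^\top v)^2+2(N-1)\|v'\|^2$. This gives $G^0+J\succeq I/(2N)$, and therefore

$$K\succeq\frac{\gamma}{16\pi N}I\succeq\frac\gamma{8N}I.\tag{11}$$

Choose a rational matrix $X$ with $X^\top X=K$. Let $x_k$ be its columns, and put $D_i=\{x_k:k\in I_i\}$. Set $m=\frac\gamma2XK^{-1}(b+\mathbf 1)$. By (3) and (11),

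$$2\langle m,x_k\rangle=\gamma(b_k+1),\qquad\|m\|^2\le18N^2\gamma=18c\le1.\tag{12}$$

**Unlabeled examples.** We construct $D_u$ with mean $m$ and second moment $I$. Let $\Delta$ be diagonal, with entry $1/|I_i|$ on $I_i$. The positive classes contribute

$$m_+=\pi X\Delta\mathbf 1,\qquad S_+=\pi X\Delta X^\top$$

to these two moments.

Since $\|\Delta^{1/2}J\Delta^{1/2}\|=1$, we have $\|S_+\|=\pi\|\Delta^{1/2}K\Delta^{1/2}\|\le\rho$. The positive classes have total mass $1/2$, so Cauchy–Schwarz gives $\|m_+\|^2\le\rho/2$.

The negative class must have mean $\nu=2(m-m_+)$ and covariance

$$\Sigma=2(I-S_+)-\nu\nu^\top\succeq\Big[2(1-\rho)-\big(2\sqrt{18c}+\sqrt{2\rho}\big)^2\Big]I .$$

As $c\to0$, the bracket tends to $2-\sigma>0$, uniformly in $N$. Fix $c$ so that it is positive. This also ensures $\rho<1/2$.

Write $\Sigma=\sum_{j=1}^{R^2}v_jv_j^\top$, padding with zero vectors so that the number of terms is a square. The uniform distribution on the $2R^2$ points $\nu\pm Rv_j$ has mean $\nu$ and covariance $\Sigma$.

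Let $D_u$ give mass $1/2$ to this distribution and mass $\pi$ to the uniform distribution on each $D_i$. A multiset of size $4p|I_1|R^2$ does so exactly, because all other blocks have size two. The instance is mixture-consistent, and $D_u$ has the required moments.

The numbers $d,R,n$ are polynomial in $S$. Also $\|v_j\|^2\le2$, $\|\nu\|\le3$, and $\|x_k\|^2\le\rho/\pi\le p$ for positive examples. Hence $M\le\mathrm{poly}(S)$. Set

$$\varepsilon=\Big(\frac{\gamma\eta}{5Mn^2}\Big)^4 .$$

This proves part 1.

**Retraining on a mask.** Let $\theta$ equal $1$ on $D_u$. Let $\mu$ be obtained from its entries on the positive examples, and put $z_i=\pi\sum_{k\in I_i}\mu_kx_k$. Up to a constant,

$$L_{a(\theta)}(w,\theta)=\tfrac14\|w_C-m\|^2+\tfrac14\sum_i\|w_i+m\|^2+\sum_i\langle w_C-w_i,z_i\rangle .$$

The unconstrained minimizer is

$$w^\theta_C=m-2\sum_iz_i,\qquad w_i^\theta=-m+2z_i .$$

Since $\|\mu\|^2\le p$ and $\mu^\top J\mu\le p$, we have $\|\sum_iz_i\|^2=\pi^2\mu^\top K\mu\le\rho/2<1/4$. The same bound holds for each $z_i$. Thus $w^\theta\in W$, and the training error of any $w$ equals $\frac14\|w-w^\theta\|^2$.

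For a positive example $k$, equation (12) and the definition of $K$ give

$$
\begin{aligned}
h_k(w^\theta)&=2\langle m,x_k\rangle-2\pi\sum_l(1+J_{kl})K_{kl}\mu_l+\sigma\\
&=\gamma s_k+(\gamma+\sigma)\big(1-(J\mu)_k\big).
\end{aligned}\tag{13}
$$

**Decoding.** Let $(w,\theta^0)$ be $\varepsilon$-stable. Obtain $\theta$ from $\theta^0$ by setting $\theta_k=1$ where $h_k(w)>\sqrt\varepsilon$ and $\theta_k=0$ where $h_k(w)<-\sqrt\varepsilon$. Unlabeled examples have $h_k\ge1$, so $\theta=1$ on $D_u$.

Since $n\ge N\ge2p$, every $a_g(\theta^0)$ is at least $n^{-2}$. The sieve error in (2) therefore gives $\|\theta-\theta^0\|_1\le n^2\sqrt\varepsilon$. By (7), $\mathrm{Gap}(w,\theta)\le4Mn^3\sqrt\varepsilon$. Hence

$$\|w-w^\theta\|\le4\sqrt{Mn^3}\,\varepsilon^{1/4}\le\frac{4\gamma\eta}{5\sqrt n}.\tag{14}$$

For a positive example, $h_k$ is Lipschitz with constant $\sqrt2\|x_k\|\le\sqrt n$. Also $\sqrt\varepsilon\le\gamma\eta/5$. So

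$$\theta_k<1\Rightarrow h_k(w^\theta)\le\gamma\eta,\qquad\theta_k>0\Rightarrow h_k(w^\theta)\ge-\gamma\eta.\tag{15}$$

At an anchor, (3) gives $s_k\ge1-1/(8N)>\eta$. The last term of (13) is always nonnegative, so (15) forces every anchor to have mask $1$. Then $J\mu=\mathbf 1$, and (13) becomes $h_k(w^\theta)=\gamma s_k$. Now (15) is exactly (4), so the restriction of $\theta$ to the positive examples is an $\eta$-solution.

Finally, compute

$$\hat\mu=(2\pi K)^{-1}X^\top(m-w_C),$$

which uses only the model. At $w=w^\theta$ this formula returns $\mu$. By (11) and (14),

$$\|\hat\mu-\mu\|\le p\sqrt{8N/\gamma}\cdot\frac{4\gamma\eta}{5\sqrt n}\le3p\sqrt\gamma\,\eta\le\eta.\qquad∎$$

## F Proof of Theorem 6

Membership is Theorem 3(3). Lemmas 4 and 5 reduce the following task to finding an $\varepsilon$-stable model with $p+1$ classes: given a ReLU circuit $F:\mathbb R^p\to[0,1]^p$, find $\xi$ with $\|F(\xi)-\xi\|_\infty\le\tau$. Write $\mathrm{clip}(t)=(1-(1-t)_+)_+$ for the projection onto $[0,1]$.

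**Part 1.** Let $F_0$ be an instance of (R1) with $p=C-1$, and put $F=F_0\circ\mathrm{clip}$, with clipping applied coordinatewise.

Represent each wire $v$ by $v_+$ and $(-v)_+$, use $\max\{u,v\}=v+(u-v)_+$, and copy wires from layer to layer. This expresses $F$ as a ReLU circuit for which $N$, $H$ and $\log\Gamma$ are polynomial. For $\tau=2^{-\mathrm{poly}}$, the numbers $\eta$ and $\varepsilon$ have polynomial bit length.

It remains to turn $\xi$ into an exact fixed point. Mark each gate as active or inactive according to its state at $\xi$. The inputs consistent with these marks, using weak inequalities, form a polyhedron $P\ni\xi$ on which $F$ is affine. The linear program

$$\min_{\xi'\in P}\|F(\xi')-\xi'\|_\infty$$

has bit length bounded by a polynomial that does not depend on $\xi$ or $\tau$. Its value is therefore zero or at least $2^{-\mathrm{poly}}$, and it is at most $\tau$.

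For a sufficiently small $\tau$ of polynomial bit length, the value is zero. An optimal solution is then a fixed point of $F$. It lies in $[0,1]^p$, so it is a fixed point of $F_0$.

**Part 2.** Take a Pure-Circuit instance with $p$ nodes. For a NOR gate with inputs $i,j$ and output $k$, define

$$F_k(\xi)=\mathrm{clip}\big(\tfrac32-2\xi_i-2\xi_j\big).$$

For a PURIFY gate with input $i$ and outputs $j,k$, define

$$F_j(\xi)=\mathrm{clip}(4\xi_i-1),\qquad F_k(\xi)=\mathrm{clip}(4\xi_i-2).$$

Let $\|F(\xi)-\xi\|_\infty\le\tau=1/8$, so that every $\xi_i\ge-1/8$. Assign node $i$ the value $0$ if $\xi_i\le1/8$, the value $1$ if $\xi_i\ge7/8$, and $\bot$ otherwise. Whenever $F_i(\xi)\in\{0,1\}$, node $i$ receives that value.

At a NOR gate, two zero inputs have sum at most $1/4$, which gives $F_k=1$. If some input is one, the sum is at least $3/4$, which gives $F_k=0$.

At a PURIFY gate, $F_j=1$ if $\xi_i\ge1/2$, and $F_k=0$ otherwise. An input in $\{0,1\}$ is copied to both outputs. So the assignment solves the instance.

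Here $H=2$, $N=O(p)$ and $\Gamma=O(p)$. Thus $1/\eta$ is polynomial in $p$, and by Lemma 5 so is $M/\varepsilon$. The constructed instance has length at least $p$, and (R2) completes the proof. ∎

## G Proof of Theorem 7

Take a formula from (R3) with $Q$ clauses. Introduce a real variable $z_j$ for each Boolean variable, and give its literals the values $z_j$ and $1-z_j$. For each clause, write seven inequalities:

- $z_j\le0$ and $z_j\ge1$, for each of its three variables;
- the sum of its literals is at least $1$.

At most four of the seven can hold. If four hold, all three variables lie outside $(0,1)$ and some literal is at least $1$. The assignment that makes variable $j$ true exactly when $z_j\ge1$ then satisfies the clause.

Let $S(z)$ count the satisfied inequalities, with multiplicity. If the formula is satisfiable, some Boolean $z$ has $S(z)=4Q$. In the other case, $S(z)\le3.9Q$ for every real $z$.

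**The instance.** Write each inequality as $\langle A,z\rangle\ge b$, with $\|A\|_1\le3$ and $|b|\le2$. Let $\zeta=10^{-6}$, and add a coordinate $0$ with unit vector $e_0$.

The set $D_1$ contains $4Q$ copies of $e_0$ and one example $(-\zeta^2b,\zeta A)$ for each inequality. The set $D_u$ consists of $D_1$ and $11Q$ further copies of $e_0$. The instance is mixture-consistent. Every example other than $e_0$ has $\ell_1$ norm at most $4\zeta$.

**The risk.** Write $w_2-w_1=(v_0,v')$. If $v_0>0$, the example of an inequality is retained exactly when $z=v'/(\zeta v_0)$ satisfies that inequality.

On these small examples, the positive loss is at most $8\zeta$ in absolute value, and the unlabeled loss is within $5\zeta$ of $1/2$. Hence $\hat R(w)-7/44$ is within $10\zeta$ of

$$
\Phi(w)=\frac{15}{88}\big[(1-w_{2,0})^2+(1+w_{1,0})^2\big]+\begin{cases}\dfrac{2Q}{4Q+S(z)}\,v_0,&v_0>0,\\[6pt]0,&v_0\le0.\end{cases}
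$$

The first term is at least $\frac{15}{176}(2-v_0)^2$, with equality when $w_{2,0}=-w_{1,0}$. Define

$$\psi(c)=\min_{v\in\mathbb R}\Big[cv+\tfrac{15}{176}(2-v)^2\Big]=2c-\tfrac{44}{15}c^2 .$$

**The two cases.** Suppose a Boolean $z$ satisfies the formula. Take $w_2=(\frac4{15},\frac8{15}\zeta z)$ and $w_1=(-\frac4{15},0)$. Then $w\in W$ and

$$\Phi(w)=\psi(1/4)=19/60<0.3167 .$$

Suppose instead that at most $90\%$ of the clauses can be satisfied. If $v_0>0$, the coefficient of $v_0$ is at least $20/79$, so $\Phi(w)\ge\psi(20/79)>0.3183$. If $v_0\le0$, then $\Phi(w)\ge15/44>0.3183$.

The difference $0.0016$ exceeds $10^{-3}+20\zeta$. Evaluating $\hat R$ at any $10^{-3}$-optimal model therefore distinguishes the two cases of (R3). ∎
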